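# A SHORT PROOF FOR MINIMUM ENCLOSING BALL CORESETS WITH CONCENTRATED GEO-PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coreset for the minimum enclosing ball (MEB) problem replaces a dataset by a few points from which a nearly smallest ball can be found. A recent protocol builds such a summary under concentrated geo-privacy (CGP). It returns a $(1+\gamma)$-approximate ball, up to an additive error, using at most $\lceil 2/\gamma\rceil+2$ rounds and released points. In this paper, we give a simpler proof of this guarantee for the unchanged protocol. We read its center and squared radius as a mean and a variance. One formula for the variance of a mixture then gives both termination and progress, and one telescoping sum gives the approximation factor. The proof halves one of the two additive error terms. It also shows that the protocol's inner loop can be removed.

## 1 INTRODUCTION

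The MEB problem, or Euclidean 1-center, asks for the smallest ball containing a finite set $P\subseteq\mathbb{R}^d$. Repeatedly collecting the point farthest from the current center yields a $(1+\gamma)$-approximation from $O(1/\gamma)$ points in any dimension (Bădoiu & Clarkson, 2003; Larsson & Källberg, 2013). Methods of this kind can be viewed as Frank–Wolfe algorithms for the dual problem, which maximizes the variance of a distribution on $P$ (Yıldırım, 2008; Clarkson, 2010).

When each point belongs to a user who does not trust the curator, distances and points must be perturbed before they are sent. CGP (Liang & Yi, 2023) is a privacy model for this setting in which nearby inputs are hard to tell apart. Anonymous (2027) gave a farthest-point protocol for MEB with CGP and then adapted its primitives to other clustering objectives. We consider their main theorem, the MEB guarantee (their Theorem 3.7), and do not treat the extensions.

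They derive the theorem from five lemmas, covering termination of an inner loop, noise concentration, approximate farthest points, a geometric invariant, and progress. The last rests on a nonlinear recurrence $r_{t+1}>(r_t^2/R_\gamma+R_\gamma)/2$ at a threshold $R_\gamma$, of the kind used by Bădoiu & Clarkson (2003). Our comparison is with these lemmas as stated, since the appendix proving them was not available to us.

**Our Results** We prove the full theorem, for the same algorithm and parameters, from one geometric lemma and a union bound. The simplification has three parts.

- **One formula covers the geometry.** The squared radius is a variance, which makes the invariant automatic. Termination and progress follow from the same mixture formula with different mixing weights.
- **There is no nonlinear recurrence to solve.** We add one inequality per round and use $1+3+\cdots+(2K-1)=K^2$.
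- **No approximate-farthest-point lemma is needed.** We compare each certified radius directly with the point released in that round. This also improves the error term $4\tau_d$ to $2\tau_d$, where $\tau_d$ bounds the noise in a distance report.

The tools are known, and our contribution is the proof assembled from them. The variance interpretation, and the comparison of an optimal step with a prescribed one, come from the Frank–Wolfe literature (Yıldırım, 2008; Clarkson, 2010). Giliberti et al. (2026) also mix mean–variance summaries and prove termination by geometric growth. Weighted telescoping is standard for first-order methods (Lacoste-Julien et al., 2012; Freund & Grigas, 2016).

The closest argument is the short telescoping analysis of Goodwin & Lewis (2026) for non-private MEB in Hadamard spaces. It treats prescribed steps, bounds the quadratic term in the step size by a separate induction, and needs about $8/\gamma$ iterations. We keep that term inside the sum. This removes the induction and reaches the $\lceil 2/\gamma\rceil$ iterations that the theorem allows. Tracking the variance, rather than the distance to the optimal center, lets the sum cover the adaptive steps of the private protocol.

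## 2 PRELIMINARIES

**Minimum Enclosing Ball** Let $P=\{x_1,\dots,x_n\}\subseteq\mathbb{R}^d$, where user $i$ holds $x_i$. All norms are Euclidean, and $B(c,r)$ is the closed ball with center $c$ and radius $r$. The smallest ball containing $P$ is $B(c^\star,\mathrm{OPT}_1(P))$.

**Mean and Variance** For a random point $X$ with finite support, write $\operatorname{Var}X=\mathbb{E}\|X-\mathbb{E}X\|^2$. Expanding the square gives, for every $y\in\mathbb{R}^d$,

$$\mathbb{E}\|X-y\|^2=\operatorname{Var}X+\|\mathbb{E}X-y\|^2. \tag{1}$$

**Definition 2.1.** *A pair $(\theta,r)$ with $r\ge0$ is* realized *on a finite set $S$ if some random point of $S$ has mean $\theta$ and variance $r^2$.*

If $S\subseteq B(c,R)$, then (1) with $y=c$ shows that every pair realized on $S$ has $r\le R$.

**Concentrated Geo-Privacy** A mechanism $\mathcal M$ is $\rho$-CGP if the Rényi divergence of each order $\lambda>1$ satisfies $D_\lambda(\mathcal M(x)\,\|\,\mathcal M(x'))\le\lambda\rho\|x-x'\|^2$ for all $x,x'$. Adding $\mathcal N(0,\sigma^2I)$ noise to a 1-Lipschitz function is $1/(2\sigma^2)$-CGP, and the parameters add under adaptive composition (Liang & Yi, 2023).

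The only outside facts used to prove the main theorem are the Gaussian tail bounds

$$\Pr(|g|>s)\le 2e^{-s^2/2},\qquad \Pr(\|G\|>\sqrt d+s)\le e^{-s^2/2}, \tag{2}$$

for $g\sim\mathcal N(0,1)$, $G\sim\mathcal N(0,I_d)$, and $s>0$ (Boucheron et al., 2013, Theorem 5.6, with $\mathbb{E}\|G\|\le\sqrt d$).

## 3 CORESETS FOR MEB WITH CGP

We first restate the protocol of Anonymous (2027) and then present the analysis. Complete proofs are in Appendix A.

### 3.1 THE FARTHEST-POINT CONSTRUCTION

Given $\gamma,\beta\in(0,1)$ and $\rho>0$, let $K=\lceil2/\gamma\rceil$ and

$$\sigma_d^2=\frac{K+2}{\rho},\qquad \tau_d=\sigma_d\sqrt{2\log\frac{4n(K+2)}{\beta}},\qquad \tau_x=\frac{\sqrt d+\sqrt{2\log(4(K+2)/\beta)}}{\sqrt\rho}.$$

The curator interacts with the users through two operations.

- **Query$(\theta)$.** Each user $i$ sends $Y_i=\|x_i-\theta\|+Z_i$ with fresh noise $Z_i\sim\mathcal N(0,\sigma_d^2)$. The result is an index $j$ maximizing $Y_j$ and the number $U=\max\{0,Y_j+\tau_d\}$.
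- **Release$(j)$.** The result is the *proxy* $x_j+\xi_j$, with $\xi_j\sim\mathcal N(0,I_d/\rho)$. It is drawn at the first request for $j$ and reused afterwards.

**Algorithm 1** MEBREFINE$(S,\theta,r,\alpha)$

1. Let $q$ be a point of $S$ farthest from $\theta$, and let $h=\|q-\theta\|$.
2. If $h\le(1+\alpha)r$, return $(\theta,r)$.
3. Let $r^+=(r^2+h^2)/(2h)$ and $\theta^+=q+(r^+/h)(\theta-q)$. Replace $(\theta,r)$ by $(\theta^+,r^+)$ and go to step 1.

**Algorithm 2** CGP-MEB-CORESET

1. Query a public anchor point and release the selected user's proxy $q_a$. Query $q_a$ and release the selected user's proxy $q_b$.
2. Let $S_0=\{q_a,q_b\}$, $\theta_0=(q_a+q_b)/2$, and $r_0=\|q_a-q_b\|/2$.
3. For $t=0,\dots,K-1$:
   - (a) Let $(j_t,U_t)=\text{Query}(\theta_t)$.
   - (b) If $U_t\le(1+\gamma)r_t$, return $S_t$ and $B(\theta_t,U_t)$.
   - (c) Let $q_t=\text{Release}(j_t)$ and $S_{t+1}=S_t\cup\{q_t\}$.
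   - (d) Let $(\theta_{t+1},r_{t+1})=\text{MEBREFINE}(S_{t+1},\theta_t,r_t,\gamma/2)$.
4. Return $S_K$ and the first ball $B(\theta_t,U_t)$ with the smallest $U_t$.

The protocol is $\rho$-CGP. A user's distance reports cost at most $(K+2)/(2\sigma_d^2)=\rho/2$ in total. The user's single proxy costs $\rho/2$, which can be charged at the outset whether or not it is requested.

### 3.2 THEORETICAL ANALYSIS

Let $X$ have mean $\theta$ and variance $r^2$, and let $q$ be a point at distance $h$ from $\theta$. For $\mu\in[0,1]$, toss an independent coin and let $X_\mu$ equal $X$ with probability $\mu$ and $q$ otherwise. Its mean is $q+\mu(\theta-q)$. Applying (1) with $y=q$, first to $X_\mu$ and then to $X$, gives

$$\operatorname{Var}X_\mu=\mu(r^2+h^2)-\mu^2h^2=\mu r^2+\mu(1-\mu)h^2. \tag{3}$$

An update of Algorithm 1 picks the mixture of largest variance. This is the content of our only lemma.

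**Lemma 3.1.** *Let $\alpha>0$, and let $(\theta,r)$ be realized on a finite set $S$. Then Algorithm 1 terminates, and its output $(\theta',r')$ is realized on $S$. Moreover, if $u\in S$ and $\|u-\theta\|>(1+\alpha)r$, then*

$$r'^2\ge\mu r^2+\mu(1-\mu)\|u-\theta\|^2\qquad\text{for every }\mu\in[0,1]. \tag{4}$$

We are free to choose $\mu$ in each round so that the inequalities (4) telescope. This gives Theorem 3.7 of Anonymous (2027), with $2\tau_d$ in place of $4\tau_d$.

**Theorem 3.2.** *Let $\gamma,\beta\in(0,1)$ and $\rho>0$. Algorithm 2 terminates after at most $K+2=O(1/\gamma)$ distance rounds, releases at most $K+2$ vectors, and returns a set of at most $K+2$ proxies. With probability at least $1-\beta$, the returned ball $B(\widehat\theta,\widehat r)$ contains $P$ and satisfies*

$$\widehat r\le(1+\gamma)\mathrm{OPT}_1(P)+(2+\gamma)\tau_x+2\tau_d. \tag{5}$$

*In particular, the additive error is*

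$$O\left(\frac{\sqrt d+\sqrt{\log(1/(\gamma\beta))}}{\sqrt\rho}+\sqrt{\frac{\log(n/(\gamma\beta))}{\gamma\rho}}\right).$$

The weights chosen in the proof do not depend on the data. The curator can therefore use them directly, with no inner loop and no radius variable.

**Corollary 3.3.** *Theorem 3.2 remains true if step 3(b) is deleted and step 3(d) is replaced by $\theta_{t+1}=q_t+\left(\frac{t+2}{t+3}\right)^2(\theta_t-q_t)$.*

## 4 CONCLUSION

We proved the guarantee for MEB with CGP from a variance formula, a telescoping sum, and a union bound. The proof applies to the original protocol and gives a smaller additive error. The same guarantee holds when each call to the refinement loop is replaced by a single weighted average.

## A PROOFS

**Proof of Lemma 3.1.** Consider an update from a pair $(\theta,r)$ realized by $X$, so that $h>(1+\alpha)r$. Since $r^2+h^2=2r^+h$, formula (3) becomes

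$$\operatorname{Var}X_\mu=(r^+)^2-(r^+-\mu h)^2.$$

The weight $\mu=r^+/h$ lies in $[0,1]$ because $r<h$, and for this weight $X_\mu$ realizes $(\theta^+,r^+)$. Hence every pair visited is realized on $S$. The same display shows that, for all $\mu\in[0,1]$,

$$(r^+)^2\ge\mu r^2+\mu(1-\mu)h^2. \tag{6}$$

Taking $\mu=1/(1+\alpha)$ gives $(r^+)^2>\bigl(1+\frac{\alpha^2}{1+\alpha}\bigr)r^2$. Thus the radius is positive after the first update and grows geometrically. Radii realized on $S$ are bounded, so the algorithm terminates.

If $u$ is as in the statement, a first update takes place, with $h\ge\|u-\theta\|$. Later updates only increase the radius, so (6) gives (4). ∎

**Proof of Theorem 3.2.** A fair choice between $q_a$ and $q_b$ realizes $(\theta_0,r_0)$. By Lemma 3.1, every call to Algorithm 1 therefore terminates, and every $(\theta_t,r_t)$ is realized on $S_t$. The three counts follow because step 1 makes two queries and two release requests, and each of the at most $K$ iterations makes at most one of each.

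*Noise.* Draw $n(K+2)$ scalar noises and $K+2$ vector noises independently in advance, and give the $m$-th vector to the $m$-th distinct user asked for a proxy. This does not change the distribution of the execution. By (2) and a union bound, with probability at least $1-\beta/2-\beta/4$, all the scalars have absolute value at most $\tau_d$ and all the vectors have norm at most $\tau_x$. Assume this from now on, and put $R=\mathrm{OPT}_1(P)+\tau_x$. Every proxy lies in $B(c^\star,R)$, so $r_t\le R$ for all $t$.

*The returned ball.* In iteration $t$, every user $i$ has $\|x_i-\theta_t\|\le Y_i+\tau_d\le U_t$. Hence the returned ball contains $P$. If it is returned in step 3(b), then $\widehat r\le(1+\gamma)R$, which implies (5).

Otherwise all $K$ iterations are completed. Put $h_t=\|q_t-\theta_t\|$. In iteration $t$ we have $Y_{j_t}\le\|x_{j_t}-\theta_t\|+\tau_d\le h_t+\tau_x+\tau_d$, so

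$$\widehat r=\min_tU_t\le\min_th_t+\tau_x+2\tau_d.$$

To obtain (5), it remains to show that $\min_th_t\le(1+\gamma)R$.

*The sum.* This is immediate if $h_t\le(1+\gamma/2)r_t$ for some $t$. Otherwise (4) applies in every iteration with $u=q_t$. Taking $\mu=(t+2)^2/(t+3)^2$ gives

$$(t+3)^2r_{t+1}^2-(t+2)^2r_t^2\ \ge\ \frac{(2t+5)(t+2)^2}{(t+3)^2}\,h_t^2\ \ge\ (2t+1)h_t^2, \tag{7}$$

since $(2t+5)(t+2)^2-(2t+1)(t+3)^2=4t+11$. Summing over $t=0,\dots,K-1$ yields

$$K^2\min_th_t^2\ \le\ \sum_{t=0}^{K-1}(2t+1)h_t^2\ \le\ (K+2)^2r_K^2\ \le\ (K+2)^2R^2.$$

Thus $\min_th_t\le(1+2/K)R\le(1+\gamma)R$, which proves (5). The asymptotic form follows from $K+2\le5/\gamma$. ∎

**Proof of Corollary 3.3.** Start from a fair choice between $q_a$ and $q_b$, and in iteration $t$ mix in $q_t$ with $\mu=(t+2)^2/(t+3)^2$. The resulting random point of $S_{t+1}$ has mean $\theta_{t+1}$. Define $r_{t+1}^2$ to be its variance. By (3), inequality (7) holds in every iteration, and the rest of the preceding proof is unchanged. ∎
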